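# Sharp spectral limits of partial Cholesky preconditioning in dual barrier methods for semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial Cholesky preconditioner of matrix-free interior point methods eliminates $q$ pivots of a positive definite matrix $M$ of order $m$ and keeps the diagonal of what remains. The largest eigenvalue of the preconditioned matrix is known to be at most $m-q$. This paper studies how far the choice of pivots can lower that bound. For every $M$, some set of at most $q$ pivots gives a largest eigenvalue below $e(m/q)(1+\ln\kappa(M))$. On the central path of a maximum cut relaxation, $\kappa(M)$ may be replaced by $\chi=\|S\|_2/\mu$. For these relaxations, with weights of both signs, the constant $e$ is shown to be optimal as $m\to\infty$, $\chi\to\infty$ and $q/m\to0$, in this order. In the same limit, the worst-case condition number under the best pivots is asymptotic to $(e/2)(m/q)\chi\ln\chi$. Explicit chordal examples give lower bounds for finite parameters. If exactly $q$ pivots are required, the largest eigenvalue can instead be of order at least $(m/q)\sqrt\chi$ for every choice, when $q/m$ is fixed and $m$ is large.

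**Keywords** Semidefinite programming · Dual barrier method · Partial Cholesky factorization · Preconditioning · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C51 · 65F08 · 65F35

## 1 Introduction

Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. Consider the semidefinite program

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{1}$$

Each Newton step of a dual barrier method with parameter $\mu$ solves a linear system with the Schur complement matrix

$$M_{ij}=\operatorname{tr}(A_iS^{-1}A_jS^{-1}). \tag{2}$$

This matrix is usually dense even when $S$ is sparse.

Bellavia, Gondzio and Porcelli [3] avoid storing $M$ by using conjugate gradients with the partial Cholesky preconditioner of [2, 11]. They take $q=0.3m$ or $q=0.1m$ pivots, at the largest diagonal entries. They guarantee that the largest eigenvalue of the preconditioned matrix is at most $m-q$, whatever the value of $\mu$. We ask how much better a guarantee the same storage can buy.

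The same preconditioner is used for kernel matrices [6]. Kaminetz and Webber [14] identify it as a Vecchia approximation, which for given pivots is optimal for Kaporin's condition number. Strong guarantees on the ordinary condition number are known when a low-rank approximation is completed by a prescribed multiple of the identity [8, 9, 10]. Bellavia, Khatun, Malaspina and Porcelli [4] regularize the barrier problem to make such a shift available. These guarantees do not cover the preconditioner of [3], whose diagonal changes with every pivot. A pivot may shrink that diagonal so much that the scaled remainder becomes larger.

The closest general tool we know of is the pinning argument of [17, 18], which controls average pairwise correlations after conditioning. Applied to a Gaussian vector with covariance $M$, it yields the bound $1+O(m\sqrt{\ln\kappa(M)/q})$. For $q$ proportional to $m$, this still grows like $\sqrt m$.

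We prove the following.

- For every $M$, at most $q$ pivots suffice to bring the largest eigenvalue below $e(m/q)(1+\ln\kappa(M))$ (Theorem 1). Given an upper bound on $\kappa(M)$, a randomized rule reading only the diagonal and $q$ columns attains the corresponding bound within a factor $O(1+\ln q)$, with probability at least $1/2$ (Theorem 2).
- On the central path of maximum cut relaxations, $\chi=\|S\|_2/\mu$ takes the place of $\kappa(M)$. Dense instances with signed weights show that the constant $e$ is asymptotically optimal (Theorem 3 and Corollary 2). For $q=0.3m$, as $m\to\infty$ and then $\chi\to\infty$, the best possible guarantee lies between $7.62\ln\chi$ and $7.67\ln\chi$.
- The words "at most" are needed. With exactly $\lfloor\alpha m\rfloor$ pivots, $\chi\ge25$ and $m$ large, every choice can give a largest eigenvalue of at least $(1-\alpha)\sqrt\chi/(8\alpha)$ (Theorem 4).
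- For $m\ge7q$ and $\chi\ge\max\{e^{12},(m/q)^2\}$, the best guarantee has order $\min\{m,(m/q)\ln\chi\}$. This order is forced by explicit signed chordal graphs with $O(m+q\ln\chi)$ edges (Theorem 5).

The lower bounds hold for every admissible pivot set, however it is computed. They concern extreme eigenvalues and condition numbers. We do not claim lower bounds on the number of conjugate gradient iterations.

Section 2 collects properties of the preconditioner. Section 3 gives the pivoting rules and the upper bounds. Section 4 proves the asymptotic lower bounds, Section 5 constructs the sparse examples, and Section 6 concludes.

**Notation** For $M\succ0$, $\operatorname{diag}(M)$ is its diagonal part, $\kappa(M)$ its spectral condition number, and
$$\operatorname{corr}(M)=\operatorname{diag}(M)^{-1/2}M\operatorname{diag}(M)^{-1/2}.$$
The entrywise product is $\circ$, the unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and $e=2.718\ldots$

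## 2 The Schur complement matrix and its preconditioner

Let $J\subsetneq\{1,\dots,m\}$ be a set of pivots and $T$ its complement. Eliminating $J$ leaves
$$Z_J=M_{TT}-M_{TJ}M_{JJ}^{-1}M_{JT}=\big((M^{-1})_{TT}\big)^{-1}.$$
The preconditioner $P_J$ is obtained by replacing $Z_J$ with $\operatorname{diag}(Z_J)$ in the block $LDL^T$ factorization of $M$. Thus $P_J^{-1}M$ has $|J|$ eigenvalues equal to one, and its other eigenvalues are those of $\operatorname{corr}(Z_J)$ [2]. Its largest eigenvalue and its condition number are
$$\lambda(M,J)=\lambda_{\max}(\operatorname{corr}(Z_J)),\qquad \kappa(M,J)=\kappa(\operatorname{corr}(Z_J)).$$
Both are invariant under symmetric diagonal scaling of $M$.

The identity
$$x^TZ_Jx=\min\{v^TMv:\ v_T=x\} \tag{3}$$
shows that $Z_J$ is monotone in $M$ and that its diagonal entries do not increase as $J$ grows. It also gives
$$\frac1{(M^{-1})_{ii}}\le (Z_J)_{ii}\le M_{ii},\qquad \lambda_{\min}(\operatorname{corr}(Z_J))\ge\lambda_{\min}(\operatorname{corr}(M)). \tag{4}$$
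For the last inequality, scale $M$ to unit diagonal. Then $Z_J\succeq\lambda_{\min}(M)I\succeq\lambda_{\min}(M)\operatorname{diag}(Z_J)$.

Our upper bounds depend on
$$\ell(M)=\frac1m\sum_{i=1}^m\ln\big(M_{ii}(M^{-1})_{ii}\big)\ \le\ -\ln\lambda_{\min}(\operatorname{corr}(M))\ \le\ \ln\kappa(M).$$

The maximum cut relaxation is (1) with $n=m$, $A_i=e_ie_i^T$ and $b=\mathbf 1$. The off-diagonal entries of $C$ are proportional to the edge weights, which may have either sign. Here $M=S^{-1}\circ S^{-1}$, and a feasible $S\succ0$ is on the central path exactly when $\mu S^{-1}$ has unit diagonal. For $\chi\ge1$, define
$$\mathcal X(m,\chi)=\{X\in\mathbb R^{m\times m}:\ X=X^T,\ \operatorname{diag}(X)=I,\ X\succeq\chi^{-1}I\}.$$

**Lemma 1** *For the maximum cut relaxation the following hold.*

*(i) If $S\succ0$ and $X=\operatorname{corr}(S^{-1})$, then $\operatorname{corr}(M)=X\circ X$, and $X\in\mathcal X(m,\chi)$ for $\chi=\|S\|_2\max_i(S^{-1})_{ii}$. This value is $\|S\|_2/\mu$ on the central path. It is at most $2\|S\|_2/\mu$ when the exact centrality measure of [3] is at most $1/2$.*

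*(ii) Every $X\in\mathcal X(m,\chi)$ equals $\mu S^{-1}$ at a central point of some instance, with $\mu=1/\chi$ and $\|S\|_2\le1$.*

*(iii) If $X\in\mathcal X(m,\chi)$, then $\lambda_{\min}(X\circ X)\ge(2\chi-1)/\chi^2\ge1/\chi$. In particular, $\ell(X\circ X)\le\ln\chi$.*

*Proof* The bound in (i) follows from $S^{-1}\succeq I/\|S\|_2$. If the centrality measure is at most $1/2$, some matrix with unit diagonal dominates $\mu S^{-1}/2$, so $(S^{-1})_{ii}\le2/\mu$. For (ii), take $C=S=\mu X^{-1}$ and $y=0$. For (iii), let $X'=X-I/\chi\succeq0$. Then
$$X\circ X=X'\circ X'+\big(1-(1-1/\chi)^2\big)I,$$
and $X'\circ X'\succeq0$. $\square$

The best guarantees available at central points with $\|S\|_2/\mu\le\chi$ are therefore
$$\lambda^*(m,q,\chi)=\sup_{X\in\mathcal X(m,\chi)}\ \min_{|J|\le q}\lambda(X\circ X,J),\qquad
\kappa^*(m,q,\chi)=\sup_{X\in\mathcal X(m,\chi)}\ \min_{|J|\le q}\kappa(X\circ X,J).$$
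The next observation transfers lower bounds from the first quantity to the second.

**Lemma 2** *Suppose $X\in\mathcal X(m,\chi)$ is block diagonal and has $q+1$ blocks of order two with off-diagonal entry $1-1/\chi$. Then $\kappa(X\circ X,J)\ge(\chi/2)\,\lambda(X\circ X,J)$ whenever $|J|\le q$.*

*Proof* One of these blocks contains no pivot. It contributes the eigenvalue $1-(1-1/\chi)^2\le2/\chi$. $\square$

## 3 Choosing the pivots

Both of our rules follow Algorithm 1. It maintains a diagonal matrix $W$, with entries $w_i$ for $i\in T$, that tracks $\operatorname{diag}(Z_J)^{-1}$. An index is reconsidered whenever its diagonal entry has fallen.

> **Algorithm 1** Pivoting on decreases of the diagonal
>
> **input:** $M\succ0$ and a rule for the choice at Line 3.
> **output:** A pivot set $J$.
>
> 1. $J\leftarrow\emptyset$, $T\leftarrow\{1,\dots,m\}$, $W\leftarrow0$.
> 2. **while** some $i\in T$ has $\delta:=1-w_i(Z_J)_{ii}>0$, take the least such $i$ and **do**
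> 3. &emsp; either *accept*: $w_i\leftarrow1/(Z_J)_{ii}$; or *pivot*: move $i$ from $T$ to $J$.
> 4. **end while**

We call $\delta$ the *charge* of the pass.

**Lemma 3** *Algorithm 1 stops after at most $m(|J|+1)$ passes, with $W=\operatorname{diag}(Z_J)^{-1}$. Whatever choices are made, the charges of the passes at index $i$ sum to at most*
$$\beta_i=1+\ln\big(M_{ii}(M^{-1})_{ii}\big).$$

*Proof* Diagonal entries never increase, so $w_i(Z_J)_{ii}\le1$ throughout. An accepted index is not considered again before the next pivot. This proves the first assertion.

The first charge at $i$ is one. Each later charge has the form $1-d'/d\le\ln(d/d')$, where $d$ and $d'$ are the values of $(Z_J)_{ii}$ at consecutive passes at $i$. The sum telescopes, and (4) completes the proof. $\square$

### 3.1 A deterministic rule

We use a barrier argument in the spirit of [1, 20]. Logarithmic determinant accounting also appears in online row sampling [5]. The additional issue here is that the target scaling depends on the pivots, and Lemma 3 limits how far it can move. For $0<\alpha<1$, put
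$$c(\alpha)=\frac1\alpha(1-\alpha)^{-(1-\alpha)/\alpha}<\frac e\alpha .$$

**Theorem 1** *Let $M\succ0$, $0\le q\le m-2$ and $\alpha=(q+1)/m$. A deterministic rule in Algorithm 1, which evaluates $O(m(q+1))$ determinants of order at most $m$, returns $|J|\le q$ with*
$$\lambda(M,J)<c(\alpha)\big(1+\ell(M)\big)<\frac{e\,m}{q+1}\big(1+\ell(M)\big).$$

*Proof* Set $\beta=1+\ell(M)$, $t=1/(c(\alpha)\beta)$ and $x=(1-\alpha)^{1/\alpha}$. Then $0<x<1$ and $x+t\beta=x^{1-\alpha}$. Let $\tau_i$ be $\beta_i$ minus the charges already incurred at $i$. With $G=M^{-1}$, define
$$D=\frac{\det(G_{TT}-tW)}{\det G_{TT}},\qquad \Psi=\frac{D}{\prod_{i\in T}(x+t\tau_i)}.$$
Empty determinants and products equal one. The rule takes whichever option gives the larger $\Psi$.

Consider a pass at $i$, and let $T'=T\setminus\{i\}$. Accepting raises $w_i$ by $\delta/(Z_J)_{ii}$, and $(Z_J)_{ii}=\det G_{T'T'}/\det G_{TT}$. A determinant is affine in each diagonal entry, so the values after the two options satisfy
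$$D=D_{\rm acc}+t\delta D_{\rm piv}.$$
Dividing by $\prod_{j\in T'}(x+t\tau_j)$ gives
$$(x+t\tau_i)\Psi=\big(x+t(\tau_i-\delta)\big)\Psi_{\rm acc}+t\delta\,\Psi_{\rm piv}.$$
Lemma 3 gives $\tau_i\ge\delta$. Hence $\Psi$ is a convex combination of its two possible next values, and it never decreases. The arithmetic–geometric mean inequality, applied to its initial value, shows that throughout the run
$$\Psi\ge(x+t\beta)^{-m}=x^{-(1-\alpha)m}>1. \tag{5}$$

The matrix $G_{TT}-tW$ stays positive definite. Indeed, a pivot passes to a principal submatrix. An acceptance subtracts a matrix of rank one, so at most one eigenvalue could become nonpositive, and $D>0$ excludes this.

By (5), $T$ is nonempty at termination. At that point $Z_J^{-1}\succ t\operatorname{diag}(Z_J)^{-1}$, which says that $\lambda(M,J)<1/t$. Moreover $D<1$, so $\Psi<x^{-|T|}$. Comparison with (5) gives $|T|>(1-\alpha)m$, that is, $|J|\le q$. $\square$

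Combining Theorem 1 with (4) and Lemma 1 gives the following.

**Corollary 1** *For $0\le q\le m-2$ and $\alpha=(q+1)/m$,*
$$\lambda^*(m,q,\chi)\le c(\alpha)(1+\ln\chi),\qquad \kappa^*(m,q,\chi)\le c(\alpha)(1+\ln\chi)\frac{\chi^2}{2\chi-1}.$$

For $q$ proportional to $m$, the classical conjugate gradient estimate then gives $O(\sqrt{\chi(1+\ln\chi)})$ iterations per digit of accuracy in the energy norm, independently of $m$. The bound $m-q$ gives $O(\sqrt{m\chi})$.

**Remark 1** Pivoting on the largest diagonal entries has no such guarantee. Let
$$M=2I_q\oplus\tfrac12(I_{m-q}+\mathbf 1\mathbf 1^T),$$
which is the entrywise square of a positive definite matrix. With or without updating the diagonal, that rule takes the first $q$ indices and obtains $\lambda(M,J)=(m-q+1)/2$. Since $\ell(M)\le\ln2$, Theorem 1 obtains less than $5m/(q+1)$.

### 3.2 A matrix-free rule

The rule of Theorem 1 needs all of $M$. The next one needs only the data from which the preconditioner is built. It resembles online sampling with adaptively generated rows [12], and we analyse it through a trace moment.

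**Theorem 2** *Let $M\succ0$, $1\le q<m$, $\beta\ge1+\ell(M)$ and $p=q/(4m\beta)$. In each pass of Algorithm 1, pivot with probability $1-e^{-p\delta}$. With probability at least $1/2$,*
$$|J|\le q\qquad\text{and}\qquad\lambda(M,J)\le4e\,(2+\ln q)\,\frac{m\beta}{q}.$$
*If the run is abandoned when pivot $q+1$ is requested, it reads the diagonal and at most $q$ columns of $M$, and uses $O(mq)$ storage and $O(mq^2)$ further operations.*

*Proof* Let $k=\max\{2,\lceil\ln q\rceil\}$, and follow the quantity $\operatorname{tr}\big((Z_JW)^k\big)$. At a pass at $i$, write $Z=Z_J$ and
$$v=Z^{1/2}e_i/\sqrt{Z_{ii}},\qquad \Pi=I-vv^T,\qquad B_s=Z^{1/2}WZ^{1/2}+s\,vv^T,\qquad h(s)=\operatorname{tr}B_s^k.$$
The current value is $h(0)$, and the value after acceptance is $h(\delta)$.

A pivot replaces $Z$ by $Z^{1/2}\Pi Z^{1/2}$, up to a zero row and column. The value after a pivot is therefore $h_{\rm piv}=\operatorname{tr}\big((\Pi B_s\Pi)^k\big)$, which does not depend on $s$. Jensen's inequality, applied in an eigenbasis of $\Pi B_s\Pi$ on $v^\perp$, gives $h_{\rm piv}\le h(s)-v^TB_s^kv$. Hence
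$$\frac{d}{ds}\Big[e^{-ps}\big(h(s)-h_{\rm piv}\big)\Big]\le e^{-ps}\,v^T\big(kB_s^{k-1}-pB_s^k\big)v\le(k/p)^{k-1},$$
because $\max_{z\ge0}(kz^{k-1}-pz^k)=((k-1)/p)^{k-1}$.

The expected next value is $h_{\rm piv}+e^{-p\delta}(h(\delta)-h_{\rm piv})$. By integration, this is at most $h(0)+\delta(k/p)^{k-1}$. The pivot probability is at most $p\delta$. Summing over the passes and using Lemma 3,
$$\mathbb E\operatorname{tr}\big(\operatorname{corr}(Z_J)^k\big)\le m\beta(k/p)^{k-1}\le\frac q4(k/p)^k,\qquad \mathbb E|J|\le\frac q4 .$$
By Markov's inequality, each of the events $|J|>q$ and $\lambda(M,J)>ek/p$ has probability at most $1/4$.

The decisions use only $\operatorname{diag}(Z_J)$. Each pivot updates this diagonal from one new column of the Cholesky factor, in $O(mq)$ operations. $\square$

For maximum cut problems, Lemma 1 supplies the computable value $\beta=1+\ln(\|S\|_\infty\max_i\sqrt{M_{ii}})$.

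## 4 Lower bounds on the central path

We now construct matrices on which all pivot sets of a given size behave alike.

### 4.1 A family with no favourable pivots

Let $u_1,\dots,u_m$ be independent and uniform on the unit sphere of $\mathbb R^r$. Regard $\phi_i=u_iu_i^T$ as a unit vector in the space of symmetric matrices, which has dimension $N=r(r+1)/2$. For a symmetric operator $B$ on this space, put
$$d_i(B)=\big|\phi_i^TB\phi_i-N^{-1}\operatorname{tr}B\big|.$$
For each $J$, order the indices by listing $J$ increasingly and then $T$ increasingly. Call a family of symmetric operators $B_{J,i}$ *predictable* if $\|B_{J,i}\|_2\le1$ and $B_{J,i}$ depends only on the $u_j$ whose indices precede $i$ in this order.

**Lemma 4** *If $m,r\to\infty$, then for every predictable family*
$$\max_J\frac1m\sum_{i=1}^m d_i(B_{J,i})\longrightarrow0\quad\text{in probability}. \tag{6}$$

*Proof* For fixed $B$ with $\|B\|_2\le1$, the fourth moments of the sphere give
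$$\mathbb E\,\phi_i^TB\phi_i=\frac{2\operatorname{tr}B+\langle I_r,B(I_r)\rangle}{r(r+2)}=\frac{\operatorname{tr}B}N+O(1/r).$$
The quadratic form is a 4-Lipschitz function of $u_i$. By the Poincaré inequality on the sphere, its variance is at most $16/(r-1)$. So for fixed $\delta>0$ we have $\mathbb P(d_i(B)>\delta)\le\pi_r$, where $\pi_r\to0$ uniformly in $B$.

Fix $J$ and a set of $\lceil\delta m\rceil$ indices. By successive conditioning, the probability that $d_i(B_{J,i})>\delta$ for all of them is at most $\pi_r^{\delta m}$. There are at most $4^m$ such pairs of sets, and $4^m\pi_r^{\delta m}\to0$. Since $d_i\le2$, the maximum in (6) is at most $3\delta$ with probability tending to one. $\square$

Fix a random variable $\xi\ge1$ and numbers $0<\varepsilon\le1$ and $\varrho>0$. Let $k$ be the product of two independent copies of $\xi$. For $\omega\ge0$, define
$$g(\omega)=\mathbb E\frac1{k+\omega},\qquad f(\omega)=\omega\big(\varepsilon+g(\omega)\big).$$
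The function $f$ increases strictly from $0$ to $\infty$. For $a\ge0$, set
$$\omega_a=f^{-1}(a),\qquad z_a=\varepsilon+g(\omega_a),\qquad x_a(\omega)=\frac a{\varepsilon+g(\omega)}-\omega .$$
Thus $a=\omega_az_a$, $x_a(\omega_a)=0$, and $x_a(\omega)<0$ for $\omega>\omega_a$.

The proof below establishes the Marchenko–Pastur equation [16] for all pivot sets simultaneously; see [15] for tensor versions of that equation. Locating the edge of the spectrum through $x_a$ follows the idea of [19].

**Proposition 1** *There are matrices $X_m\in\mathcal X(m,4/\varepsilon)$ with the following property. Suppose $|J_m|/m\to a/\varrho<1$ along a subsequence. Then there is a finite $y\ge1$ such that, along this subsequence,*
$$\limsup\lambda(X_m\circ X_m,J_m)\ge\frac{\varrho-a}{y\,z_a}, \tag{7}$$
*and*

*(i) $y\le y'$ whenever $\mathbb P(k\le y')>a$;*

*(ii) if $a>0$ and $x_a$ is not injective on $[\omega_a/4,\omega_a]$, then $y$ is at most the maximum of $x_a$ on that interval.*

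*Proof* **Construction.** Take $r=\lceil\sqrt{2m/\varrho}\,\rceil$, so that $m/N\to\varrho$. Let $\xi_j$ be the $j/(r+1)$ quantile of $\xi$, and let $\Sigma$ be diagonal with entries $1/\xi_j$. Define
$$\tilde X_{ij}=u_i^T\Sigma u_j\quad(i\ne j),\qquad \tilde X_{ii}=\sqrt{(u_i^T\Sigma u_i)^2+\varepsilon},\qquad X_m=\operatorname{corr}(\tilde X).$$
The matrix $\tilde X$ is a Gram matrix plus a positive diagonal matrix. Since $u_i^T\Sigma u_i\le1$,
$$X_m\succeq\big(1-(1+\varepsilon)^{-1/2}\big)I\succeq(\varepsilon/4)I.$$

Let $K$ be the operator $Y\mapsto\Sigma^{-1}Y\Sigma^{-1}$ on symmetric matrices. Its eigenvalues are $\xi_i\xi_j\ge1$ for $i\le j$, and their empirical distribution converges to the law of $k$. Up to diagonal scaling, $X_m\circ X_m$ equals
$$\tilde X\circ\tilde X=\varepsilon I+\Phi^TK^{-1}\Phi,\qquad\Phi=[\phi_1,\dots,\phi_m].$$
For $J=\{i_1<\dots<i_{|J|}\}$, put
$$H_j=K+\varepsilon^{-1}\sum_{l\le j}\phi_{i_l}\phi_{i_l}^T,\qquad H=H_{|J|}.$$
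The Woodbury identity gives
$$Z_J=\varepsilon I+\Phi_T^TH^{-1}\Phi_T. \tag{8}$$

For rational $\omega>0$, let
$$h=\frac1{N(\varepsilon+g(\omega))},\quad s_j=\max\{\omega-jh,0\},\quad Q_j=(H_j+s_jI)^{-1},\quad R_j=(H_{j-1}+s_jI)^{-1}.$$
For each such $\omega$ and each integer $p\ge1$, the family given by $B_{J,i_j}=R_j^p$ and by $B_{J,i}=H^{-p}$ for $i\in T$ is predictable. There are countably many of these families. By Lemma 4 and a diagonal argument, we can fix a realization of the $u_i$ for each $m$ so that all the corresponding maxima in (6) tend to zero. This fixes $X_m$.

**The limiting spectrum of $H$.** Let $J=J_m$, so that $|J|/N\to a$. Fix a rational $\omega>\omega_a$. Then $\omega-|J|h\to-x_a(\omega)>0$, so for large $m$ we have $s_j=\omega-jh$ for all $j\le|J|$. The resolvent and Sherman–Morrison identities give
$$\operatorname{tr}R_j-\operatorname{tr}Q_{j-1}=\frac{N^{-1}\operatorname{tr}R_j^2}{\varepsilon+g(\omega)}+O(1/N),\qquad
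\operatorname{tr}R_j-\operatorname{tr}Q_j=\frac{\phi_{i_j}^TR_j^2\phi_{i_j}}{\varepsilon+\phi_{i_j}^TR_j\phi_{i_j}},$$
with constants depending only on $\varepsilon$.

Let $E_j=N^{-1}\operatorname{tr}Q_j-g(\omega)$. The first identity shows that $N^{-1}\operatorname{tr}R_j=g(\omega)+E_{j-1}+O(1/N)$. Subtracting the two identities therefore yields
$$N|E_j-E_{j-1}|\le\varepsilon^{-2}\big(|E_{j-1}|+d_{i_j}(R_j)+d_{i_j}(R_j^2)\big)+O(1/N).$$
Since $E_0\to0$ and $|J|=O(N)$, the discrete Gronwall inequality and (6) give $E_{|J|}\to0$.

Pass to a further subsequence on which the empirical spectral distribution of $H$ converges, on the compact interval $[1,\infty]$, to a measure $\rho$. We obtain
$$\int\frac{d\rho(v)}{v-x_a(\omega)}=g(\omega) \tag{9}$$
for rational $\omega>\omega_a$, and by continuity for all $\omega\ge\omega_a$. Let $y=\min\operatorname{supp}\rho$. It is finite because $g>0$.

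**The two bounds on $y$.** The matrix $H-K$ has rank at most $|J|$. If $\mathbb P(k\le y')>a$, interlacing gives $\rho([1,y''])>0$ for every $y''>y'$. This proves (i).

For (ii), suppose that $x_a<y$ on $[\omega_a/4,\omega_a]$. Both sides of (9) are then real analytic on a neighbourhood of $[\omega_a/4,\infty)$, so they agree there. Since $g$ is strictly decreasing, $x_a$ must be injective on that interval. This proves (ii).

**The largest eigenvalue.** By (8), $\lambda(X_m\circ X_m,J)$ is at least the norm of
$$B=\sum_{i\in T}\frac{H^{-1/2}\phi_i\phi_i^TH^{-1/2}}{\varepsilon+\phi_i^TH^{-1}\phi_i}.$$
Let $\mathfrak m_p=\int v^{-p}\,d\rho(v)>0$. By (9), $\mathfrak m_1=g(\omega_a)$. For each fixed $p\ge1$, (6) gives
$$\|B\|_2\ge\frac{\operatorname{tr}(BH^{-p})}{\operatorname{tr}H^{-p}}=\frac1{\operatorname{tr}H^{-p}}\sum_{i\in T}\frac{\phi_i^TH^{-p-1}\phi_i}{\varepsilon+\phi_i^TH^{-1}\phi_i}\ \longrightarrow\ \frac{(\varrho-a)\,\mathfrak m_{p+1}}{z_a\,\mathfrak m_p}.$$
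Finally, $\mathfrak m_{p+1}/\mathfrak m_p\to1/y$ as $p\to\infty$, which proves (7). $\square$

### 4.2 The optimal constant

We choose $\ln k$ to be almost exponentially distributed. This makes every pivot count up to $\alpha m$ unfavourable.

**Theorem 3** *Let $0<\alpha<1$ and $0<\gamma<e/\ln\frac1{1-\alpha}$. There is $\chi_0$ such that, for each $\chi\ge\chi_0$ and all $m$ sufficiently large in terms of $\alpha,\gamma,\chi$, some $X\in\mathcal X(m,\chi)$ satisfies*
$$\lambda(X\circ X,J)\ge\gamma\ln\chi\qquad\text{for every }J\text{ with }|J|\le\alpha m.$$

*Proof* For $0<\eta<1$, let $F$ be the distribution function of the Gamma law with shape $1+\eta$. Its density is $F'(v)=v^\eta e^{-v}/\Gamma(1+\eta)$ for $v\ge0$. Bounding $w^\eta$ from below in the integral over $w\ge v$, and $e^{-w}$ from below in the integral over $w\le v$, gives
$$F'(v)\le1-F(v),\qquad F(v)\ge vF'(v)/2. \tag{10}$$
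Let $u=F^{-1}(\alpha)$. As $\eta\to0$ we have $u\to\ln\frac1{1-\alpha}$, so we may fix $\eta$ with $\gamma(u+\eta)<e$.

Apply Proposition 1 with
$$\varrho=1,\qquad\varepsilon=4/\chi,\qquad\nu=(u+\eta)/\ln\chi,$$
and with $\nu\ln\xi$ following the Gamma law of shape $(1+\eta)/2$. Then $\nu\ln k$ has distribution function $F$.

Suppose the theorem is false. Then there is a sequence $\chi\to\infty$ such that, for each of its terms, infinitely many $X_m$ admit a pivot set violating the claim. For each such $\chi$, extract a subsequence on which $|J_m|/m$ converges. Proposition 1 gives $a\in[0,\alpha]$ and $y$ satisfying (i), (ii) and
$$\frac{\nu(1-a)}{y\,z_a}\le\gamma(u+\eta)<e. \tag{11}$$
All limits below are taken along this sequence of $\chi$, so $\nu\to0$. Passing to a subsequence, either $\omega_a$ is bounded or $\omega_a\to\infty$.

**Case 1: $\omega_a$ is bounded.** We have $g(0)=(1+1/\nu)^{-1-\eta}$ and $\varepsilon=4e^{-(u+\eta)/\nu}$. Hence $z_a=O(\nu^{1+\eta})$ and $a=\omega_az_a=O(\nu^{1+\eta})$. For fixed $y'>1$,
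$$\mathbb P(k\le y')=F(\nu\ln y')\sim\frac{(\nu\ln y')^{1+\eta}}{\Gamma(2+\eta)}.$$
If $y'$ is a large enough constant, this eventually exceeds $a$. By (i), $y$ is bounded. The left side of (11) then tends to infinity, a contradiction.

**Case 2: $l:=\ln\omega_a\to\infty$.** Let $\psi(v)=e^v/(1+e^v)^2$ be the logistic density. Since $\omega/(k+\omega)=\int_{\ln(k/\omega)}^\infty\psi(v)\,dv$,
$$\omega g(\omega)=\int_{\mathbb R}F\big(\nu(\ln\omega+v)\big)\psi(v)\,dv=F(\nu\ln\omega)+O(\nu). \tag{12}$$
The error term uses $F'\le1$.

From $\omega_ag(\omega_a)\le\alpha$ we obtain $\nu l\le u+o(1)$. Consequently
$$\varepsilon\omega_a\le4e^{-(\eta-o(1))/\nu},\qquad a=F(\nu l)+o(1).$$
Put $\sigma=\nu F'(\nu l)$. Since $l\ge1$ and $\nu l$ is bounded, $\sigma$ is at least a positive constant times $\nu^{1+\eta}$. Thus $\varepsilon\omega_a=o(\sigma)$. Restricting the integral in (12) to $v\ge0$ and using (10), we also get $a\ge F(\nu l)/2\ge l\sigma/4$. Thus $\sigma=o(a)$.

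Differentiate the integral in (12). For $\omega=\theta\omega_a$, uniformly in $\theta\in[1/4,1]$,
$$\omega f'(\omega)=\varepsilon\omega+\sigma\int_{\mathbb R}\Big(1+\frac{v+\ln\theta}{l}\Big)_+^{\eta}e^{-\nu(v+\ln\theta)}\psi(v)\,dv=(1+o(1))\sigma.$$
The last step is dominated convergence, with majorant $2(3+|v|)e^{|v|/2}\psi(v)$ once $\nu\le1/2$. Integration gives $f(\theta\omega_a)=a-(1+o(1))\sigma\ln(1/\theta)$. Since $x_a(\omega)=\omega(a-f(\omega))/f(\omega)$ and $\omega_a/a=1/z_a$,
$$x_a(\theta\omega_a)=\frac\sigma{z_a}\Big(\theta\ln\frac1\theta+o(1)\Big).$$

On $[1/4,1]$, the function $\theta\ln(1/\theta)$ has its strict maximum $1/e$ at the interior point $\theta=1/e$. So $x_a$ is eventually not injective on $[\omega_a/4,\omega_a]$, and (ii) yields
$$y\,z_a\le(1/e+o(1))\,\sigma.$$
By (10), $\sigma/\nu\le1-F(\nu l)=1-a+o(1)$. Since $1-a\ge1-\alpha>0$, the left side of (11) is at least $e-o(1)$. This is again a contradiction. $\square$

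**Corollary 2** *Fix $0<\alpha<1$ and let $q=\lfloor\alpha m\rfloor$. Then*
$$\frac e{\ln\frac1{1-\alpha}}\le\liminf_{\chi\to\infty}\liminf_{m\to\infty}\frac{\lambda^*(m,q,\chi)}{\ln\chi}\le\limsup_{\chi\to\infty}\limsup_{m\to\infty}\frac{\lambda^*(m,q,\chi)}{\ln\chi}\le c(\alpha).$$
*For $\alpha<1/3$, the same inequalities hold for $2\kappa^*(m,q,\chi)/(\chi\ln\chi)$, with $e/\ln\frac{1-2\alpha}{1-3\alpha}$ on the left. As $\alpha\to0$, all these bounds equal $(e/\alpha)(1+O(\alpha))$.*

*Proof* The upper bounds follow from Corollary 1, and the first lower bound from Theorem 3. For the second, apply Theorem 3 in dimension $m-2q-2$, with a fraction $\alpha'$ slightly larger than $\alpha/(1-2\alpha)$. Append the blocks of Lemma 2, and let $\alpha'$ decrease to $\alpha/(1-2\alpha)$. $\square$

For the two storage fractions used in [3], the limits for $\lambda^*/\ln\chi$ lie in narrow intervals.

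| $q/m$ | Lower bound | Upper bound |
|---|---|---|
| 0.3 | 7.62 | 7.67 |
| 0.1 | 25.79 | 25.82 |

### 4.3 Using exactly $q$ pivots

In [3] the number of pivots is fixed by the available memory. The next result shows that a rule with the guarantee of Theorem 1 must sometimes leave memory unused. Related peaks at particular ranks occur in Nyström approximation [7].

**Theorem 4** *Let $0<\alpha<1$ and $\chi\ge25$. For all sufficiently large $m$, some $X\in\mathcal X(m,\chi)$ satisfies*
$$\lambda(X\circ X,J)\ge\frac{1-\alpha}{8\alpha}\sqrt\chi\qquad\text{for every }J\text{ with }|J|=\lfloor\alpha m\rfloor.$$

*Proof* Apply Proposition 1 with
$$\xi\equiv1,\qquad\varepsilon=4/\chi,\qquad a=1-\sqrt\varepsilon\ge3/5,\qquad\varrho=a/\alpha.$$
By (i), $y=1$. Write $g_a=g(\omega_a)=1/(1+\omega_a)$. The equation $f(\omega_a)=a$ reads $g_a=\sqrt\varepsilon+\varepsilon\omega_a$. Hence $g_a\ge\sqrt\varepsilon$ and
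$$z_a=\sqrt\varepsilon+\varepsilon/g_a\le2\sqrt\varepsilon.$$
The right side of (7) is therefore at least $3(1-\alpha)\sqrt\chi/(20\alpha)$. Since $3/20>1/8$, the claim cannot fail for infinitely many $m$. $\square$

## 5 An explicit sparse family

The matrices of Section 4 have no imposed sparsity in $S$, and their dimension is not quantified. We now give explicit examples whose graphs are chordal, so that $S$ can be factorized without fill. They rely on the classical fact that elimination preserves Cauchy structure; see [13].

**Lemma 5** *Let $\zeta_j=j/(2s)$ for $j=1,\dots,s$, and define*
$$\Gamma_{jl}=\frac{\sqrt{(1-\zeta_j^2)(1-\zeta_l^2)}}{1-\zeta_j\zeta_l},\qquad Y_{jl}=\sqrt{\Gamma_{jl}}.$$
*Then $\Gamma_{jl}\ge3/4$, and both $Y$ and $\Gamma$ belong to $\mathcal X(s,e^{6s})$. Eliminating the indices outside any nonempty set $U$ from $\Gamma$ leaves $\Delta\Gamma_{UU}\Delta$, with $\Delta$ diagonal and nonsingular.*

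*Proof* The bound on the entries follows from $0<\zeta_j\le1/2$. The last assertion follows by induction from
$$\frac1{1-zw}-\frac{1-\zeta^2}{(1-z\zeta)(1-\zeta w)}=\frac{z-\zeta}{1-\zeta z}\cdot\frac1{1-zw}\cdot\frac{w-\zeta}{1-\zeta w}.$$

We have $Y=\operatorname{corr}(B)$, where $B_{jl}=(1-\zeta_j\zeta_l)^{-1/2}$. The Taylor coefficients of $(1-x)^{-1/2}$ are $4^{-p}\binom{2p}p\ge1/(2p+1)$. Hence $B\succeq VV^T/(2s)$ for the Vandermonde matrix $V=(\zeta_j^p)_{1\le j\le s,\ 0\le p<s}$.

Column $j$ of $V^{-1}$ holds the coefficients of a Lagrange polynomial. Its 1-norm is at most
$$\prod_{l\ne j}\frac{1+\zeta_l}{|\zeta_j-\zeta_l|}\le\frac{(3s)^{s-1}}{(j-1)!\,(s-j)!}\le\frac{(6s)^{s-1}}{(s-1)!}\le(6e)^{s-1}.$$
Since $B_{jj}\le3/2$, we obtain $\|Y^{-1}\|_2\le3s^2(6e)^{2s-2}\le e^{6s}$. Lemma 1(iii) gives the same bound for $\Gamma=Y\circ Y$. $\square$

**Theorem 5** *Let $q\ge1$, $m\ge7q$ and $\chi\ge\max\{e^{12},(m/q)^2\}$. There is $X\in\mathcal X(m,\chi)$, with $X^{-1}$ supported on a chordal graph having at most $m+(q/8)\ln\chi$ edges, such that every $J$ with $|J|\le q$ satisfies*
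$$\lambda(X\circ X,J)\ge\frac1{2000}\min\Big\{m,\frac mq\ln\chi\Big\},\qquad \kappa(X\circ X,J)\ge\frac\chi{4000}\min\Big\{m,\frac mq\ln\chi\Big\}.$$
*In this range, $\lambda^*$ and $\kappa^*/\chi$ both have order $\min\{m,(m/q)\ln\chi\}$, with absolute constants.*

*Proof* Set
$$s=\min\{q,\lfloor(\ln\chi)/12\rfloor\},\qquad t=\lfloor m/(7q)\rfloor,\qquad\rho=\sqrt{1-e^{-6s}/4}.$$

**One block.** Take $s$ Gaussian variables with covariance $Y$, and call them hubs. Attach $t-1$ leaves to each hub. A leaf equals $\rho$ times its hub plus independent noise of variance $1-\rho^2$. A hub and its leaves form a cluster, and $h(i)$ denotes the cluster of vertex $i$.

Let $X_0$ be the covariance matrix of these $st$ variables. It has unit diagonal, and the quadratic form of its inverse is
$$v_{\rm hubs}^TY^{-1}v_{\rm hubs}+\frac1{1-\rho^2}\sum_{i\text{ leaf}}(v_i-\rho\,v_{\text{hub of }i})^2.$$
Thus $X_0^{-1}$ is supported on a clique with pendant leaves, and
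$$\|X_0^{-1}\|_2\le e^{6s}+4te^{6s}\le5te^{6s}\le\chi.$$

**The whole matrix.** Let $X$ be the direct sum of $\lceil2q/s\rceil$ copies of $X_0$, the $q+1$ blocks of Lemma 2, and an identity matrix. There are at most $3q$ hubs, so the first two parts use at most $3qt+4q\le m$ vertices. The graph is chordal and has at most $m+3qs/2\le m+(q/8)\ln\chi$ edges.

**The eigenvalue bound.** Given $|J|\le q$, some copy of $X_0$ contains at most $s/2$ pivots. We restrict attention to this copy. Scaling its leaves by $\rho^{-2}$ turns $X_0\circ X_0$ into
$$M'=(\Gamma_{h(i)h(i')})_{i,i'}+E,$$
where $E$ is diagonal and $0\preceq E\preceq(\rho^{-4}-1)I\preceq e^{-6s}I$.

Let $U$ be the set of clusters without pivots, so that $|U|\ge s/2$, and let $\Delta$ be as in Lemma 5. Take a vertex $i$ in a cluster of $U$, together with one pivot from each cluster outside $U$. Since $\Gamma\succeq e^{-6s}I$, the submatrix of $M'$ on these vertices is at most twice the corresponding submatrix of $\Gamma$. By (3),
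$$(Z_J)_{ii}\le2\Delta_{h(i)}^2.$$

Let $x_i=1/\Delta_{h(i)}$ on the clusters in $U$, and $x_i=0$ on the other vertices of $T$. Every $v$ with $v_T=x$ has sum $t/\Delta_j$ on each cluster $j\in U$. Dropping $E$ and using (3) and Lemma 5, we find
$$x^TZ_Jx\ge t^2\,\mathbf 1^T\Gamma_{UU}\mathbf 1\ge\tfrac34t^2|U|^2,\qquad x^T\operatorname{diag}(Z_J)x\le2t|U|.$$
Therefore $\lambda(X\circ X,J)\ge3ts/16$. Since $t\ge m/(14q)$ and $s\ge\min\{q,\ln\chi\}/24$, the first bound follows. Lemma 2 gives the second.

The matching upper bounds follow from Corollary 1, from $\lambda(M,J)\le m$, and from (4). $\square$

**Remark 2** Without a bound on $\chi$, the estimate $m-q$ of [2, 3] is exactly optimal. Take $s=m$ distinct nodes $\zeta_j$ tending to zero. The matrix $Y$ remains positive definite and $\Gamma\to\mathbf 1\mathbf 1^T$. The elimination identity of Lemma 5 then gives $\lambda(Y\circ Y,J)\to m-|J|$ for every $J$.

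## 6 Conclusions

With at most $q$ well chosen pivots, the largest eigenvalue under the partial Cholesky preconditioner is below $e(m/q)(1+\ln\kappa(M))$. On the central path of signed maximum cut relaxations, neither the logarithm nor the constant $e$ can be improved uniformly in the parameters. Explicit chordal instances force the same order of growth in the range of Theorem 5, up to the trivial cap $m$.

Three questions remain open. For fixed $q/m$, a gap separates the two constants of Corollary 2. We do not know the best guarantee for rules that read only $q$ columns. Finally, we have not shown that the rate $\sqrt\chi$ of Theorem 4 is the worst possible when exactly $q$ pivots are used.
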